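# Vertex Walks and Edge Walks in Polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borgwardt and Viss determined the simple polytopes in which every circuit walk is an edge walk. We extend their theorem in three directions. First, we classify the simple polytopes in which circuit walks are only required to stop at vertices. Up to affine equivalence, they are the products of diagonal sections of cubes, isogonal polygons, truncated cubes, truncated octahedra, dodecahedra, and one polytope that is not vertex-transitive. Second, we remove boundedness: for edge walks and vertex walks alike, the unbounded part splits off as an explicit factor built from series-parallel networks. Third, we characterize the edge walk property without assuming simplicity. The last two results give the extension to all polyhedra that Borgwardt and Viss left open.

## 1 Introduction

Circuit walks were introduced in [2] as a relaxation of the edge walks of the simplex method. In general they pass through non-basic solutions and cannot be traversed backwards. We study the polyhedra in which this does not happen.

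All polyhedra in this paper are pointed and given by a minimal representation. They need not be integral. A *facet function* of $P$ is an affine function on $\operatorname{aff}P$ that is nonnegative on $P$ and whose zero set in $P$ is a facet. Taking one such function per facet as coordinates puts $P$ in *slack form* $A\cap\mathbb R^m_{\ge0}$, where $A=\operatorname{aff}P$. Let $L$ be the direction space of $A$.

The *circuits* of $P$ are the nonzero vectors of $L$ with inclusion-minimal support. Equivalently, $g$ is a circuit if $\mathbb Rg$ is the common kernel of the linear parts of some facet functions. Every edge direction is a circuit.

**Definition 1.** A *circuit step* moves from $x\in P$ to $x+\alpha g$, where $g$ is a circuit and $\alpha>0$ is the largest number with $x+\alpha g\in P$. A *circuit walk* is a sequence of circuit steps from a vertex to a vertex. The polyhedron is *VCW* if its circuit walks visit only vertices, and *ECW* if each of their steps traverses an edge.

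These are the two lowest levels of the hierarchy of Borgwardt and Viss [4]. They proved that a polyhedron is VCW exactly when its circuit walks are reversible. Their main theorem [4, Theorem 7] identifies the simple ECW polytopes as the *$(n,d)$-parallelotopes*, a class defined by a symmetry condition on inner cones. They left the unbounded and degenerate cases open. The same class was later characterized through sign-compatible walks in [3]. We know of no earlier classification at the VCW level.

Several of our tools have precedents. Polygons whose vertices are paired by prescribed directions appear in geometric tomography [7]. Reflections along edges are used for inscribed polytopes in [11] and for simple uniform polytopes in [1]. There a metric supplies the reflections, whereas here they must be derived from the walks, and in one case they do not exist. We compute with them using the numbers game of Mozes [12]. The unbounded case rests on conformal decompositions [13] and on Gurvich's theorem on read-once functions [10].

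### Outline

Section 2 states the results, and Section 3 proves two lemmas used throughout. Sections 4, 5 and 6 treat simple VCW polytopes (Theorem 1), unbounded polyhedra (Theorem 2), and degenerate ECW polytopes (Theorem 3).

## 2 Results

### 2.1 Simple VCW Polytopes

Call a polygon *isogonal* if it is symmetric about the perpendicular bisector of each edge. These are the regular polygons and the equiangular polygons with two alternating edge lengths.

**Theorem 1.** *A simple polytope is VCW if and only if it is affinely equivalent to a product of polytopes from the following list:*

- **(a)** *the cube sections $\{y\in[0,1]^{n+1}:\sum_i y_i=\tau\}$, with $0<\tau<n+1$ and $\tau\notin\mathbb Z$;*
- **(b)** *the isogonal polygons;*
- **(c)** *the polytopes $\{y\in[-1,1]^3:|y_1|+|y_2|+|y_3|\le\tau\}$, with $1<\tau<2$ (truncated octahedra) or $2<\tau<3$ (truncated cubes);*
- **(d)** *the regular dodecahedron;*
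- **(e)** *the chamfered tetrahedron $X$, the convex hull of the twelve edge midpoints of $[0,2]^3$ and the corners $(2,0,0)$, $(0,2,0)$, $(0,0,2)$, $(2,2,2)$.*

In dimension at least four, then, the cube sections are the only examples that are not products. The theorem of [4] corresponds to the factors (a) with $\tau<1$, which are simplices.

### 2.2 Unbounded Polyhedra

A *series-parallel network* is a digraph with a source and a sink, built from single arcs by series and parallel composition.

**Definition 2.** Let $C$ be a pointed polyhedral cone, let $\ell_1,\dots,\ell_k$ be linear functions that are nonnegative on $C$, and let $N_1,\dots,N_k$ be series-parallel networks. The associated *funnel* is
$$\{(y^1,\dots,y^k,z): z\in C,\ y^j\text{ is a nonnegative flow of value }1+\ell_j(z)\text{ in }N_j\}.$$
We allow $k=0$ and $C=\{0\}$.

The next theorem does not assume simplicity.

**Theorem 2.** *A polyhedron is VCW (respectively ECW) if and only if it is affinely equivalent to the product of a funnel and a VCW (respectively ECW) polytope.*

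**Corollary 1.** *A simple polyhedron, bounded or not, is ECW if and only if it is affinely equivalent to*
$$\Big\{(y^1,\dots,y^k,z)\ge0:\ \sum_i y^j_i=1+\ell_j(z)\ \text{ for } j=1,\dots,k\Big\}\tag{1}$$
*for linear forms $\ell_j$ with nonnegative coefficients. It is VCW if and only if it is affinely equivalent to the product of such a polyhedron with polytopes from Theorem 1.*

When $z$ is absent, this recovers the theorem of [4] and shows that $(n,d)$-parallelotopes are affinely equivalent to products of $d$ simplices. Compare the theorem of Kaibel and Wolff [9] that simple 0/1-polytopes are products of simplices.

### 2.3 Degenerate ECW Polytopes

A polytope is *2-level* if each facet function takes only two values on its vertices [8]. Fix a scaling of the facet functions of $P$. As in lattice dicings [6], a *cell* is a set
$$\{x\in P: k_f\le f(x)\le k_f+1\text{ for all facet functions }f\},\qquad k_f\in\mathbb Z.$$

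**Theorem 3.** *A polytope $P$ is ECW if and only if its facet functions can be scaled so that they are integral at all vertices and every edge of every cell is an edge of $P$. In that case the nonempty cells are 2-level, and $P$ has at most $2^{\dim P}$ vertices.*

In particular, every 2-level polytope is ECW. For simple polytopes, [4, Theorem 5] says that ECW is equivalent to the *elementary cone condition*: the linear part of a facet function never changes sign on the cone of feasible directions at a vertex. This equivalence fails under degeneracy.

**Proposition 1.** *A polytope satisfies the elementary cone condition if and only if it is 2-level. There is a 5-dimensional ECW polytope that is not 2-level.*

Theorems 2 and 3 together characterize all ECW polyhedra. Theorem 3 is a criterion rather than a list, and any list would have to contain all 2-level polytopes. We do not classify the degenerate VCW polytopes.

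## 3 Slices and Levels

**Lemma 1.** *A polyhedron is VCW (respectively ECW) if and only if every circuit step from a vertex ends at a vertex (respectively traverses an edge). A product has either property if and only if its factors do.*

*Proof.* For the first claim, it suffices to show that circuit steps lead from any point $y$ to a vertex. Work in slack form. If $y$ is not a vertex, some circuit $g$ has support inside that of $y$. One of $\pm g$ has a negative entry, and the step in that direction shrinks the support of $y$. Repeat this until a vertex is reached.

The second claim follows because the circuits of a product are those of its factors, padded with zeros. ∎

The *levels* of a facet function are its values at the vertices. A *slice* of $P$ is obtained by fixing some facet functions at the values they take at one vertex. Every face is a slice.

**Lemma 2.** *Let $P$ be VCW.*

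- **(a)** *Every slice is VCW, and its vertices are the vertices of $P$ that it contains.*
- **(b)** *If $h$ is a level of a facet function $f$, then no edge, bounded or not, contains points with $f<h$ and points with $f>h$.*

*Proof.* Let $S$ be a slice. Its affine hull is obtained by fixing facet functions of $P$, and its facet functions are restrictions of those of $P$. Hence circuits of $S$ are circuits of $P$. Since $S=P\cap\operatorname{aff}S$, circuit steps in $S$ are circuit steps in $P$. The bounded edges of $S$ connect its vertices, and one of these is a vertex of $P$. So all of them are, and (a) follows.

An edge violating (b) would meet the slice $f=h$ in a vertex of the slice that is not a vertex of $P$. ∎

Thus along a bounded edge, a facet function stays constant or moves to a neighboring level. In particular, all bounded edges leaving a facet end on the same level.

## 4 Proof of Theorem 1

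We first check the listed polytopes. We then attach a matrix to each vertex of a simple VCW polytope and show that, apart from $X$, this matrix does not depend on the vertex. Finally, we determine the possible matrices.

### 4.1 The Listed Polytopes

The listed polytopes are simple by inspection. Suppose a reflection in a hyperplane perpendicular to $g$ preserves $P$. It exchanges the ends of each chord parallel to $g$, so a step along $g$ takes vertices to vertices. Write $\varepsilon_i$ for the unit vectors.

In (a), the circuits are multiples of $\varepsilon_i-\varepsilon_j$, and transpositions of coordinates are symmetries. In (b), the circuits are the edge directions. The same holds in (d), because any two distinct facet directions are represented by adjacent facets. In both cases the perpendicular bisectors of the edges are mirrors.

In (c) and (e), the facet normals are among $\pm\varepsilon_i$ and $(\pm1,\pm1,\pm1)$. Their cross products show that the circuits are multiples of $\varepsilon_i$ or $\varepsilon_i\pm\varepsilon_j$. All the required mirrors exist, except for the directions $\varepsilon_i$ in $X$. An axis-parallel line through a vertex of $X$ either meets $X$ in an edge or joins two edge midpoints across a facet of the cube. So $X$ is VCW as well, and Lemma 1 handles products.

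### 4.2 Frames

For the rest of Section 4, let $P$ be a simple $n$-dimensional VCW polytope. Scale each facet function so that its lowest positive level is $1$.

A *frame* is a vertex $v$ with an ordering $v+e_1,\dots,v+e_n$ of its neighbors. By Lemma 2(b), the facet functions $x_1,\dots,x_n$ vanishing at $v$ can be numbered so that $x_i(v+e_j)=\delta_{ij}$. We use them as coordinates. The facet function vanishing at $v+e_i$ but not at $v$ has the form
$$t_i=1-x_i+\sum_{j\ne i}c_{ij}x_j .$$
We call $(c_{ij})_{i\ne j}$ the *matrix* of the frame. The $i$-th *adjacent frame*, at $v+e_i$, has the coordinate $t_i$ in place of $x_i$. Its edge vectors are
$$-e_i\qquad\text{and}\qquad e_j+c_{ij}e_i\quad(j\neq i).\tag{2}$$
Any set of indices spans a face at $v$. This face is simple and VCW, and its matrix is the corresponding principal submatrix. Let $G_{ij}$ be the 2-face spanned by $i$ and $j$.

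**Lemma 3.**

- **(a)** *If $G_{ij}$ is a triangle, then $c_{ij}=-1$ and $t_i=t_j$. If it is a parallelogram, then $c_{ij}=0$. Otherwise $c_{ij}$ is a positive number $p_i$ that does not depend on $j$. In particular, $c_{ij}$ and $c_{ji}$ have the same sign.*
- **(b)** *If $c_{jk}=-1$, then $c_{ji}=c_{ki}$ and $c_{ij}=c_{ik}$ for all $i\ne j,k$.*
- **(c)** *If the indices split into nonempty sets $I,J$ with $c_{ij}=0$ for all $i\in I$ and $j\in J$, then $P$ is a product.*

*Proof.* (a) By Lemma 2(b), the value $t_i(v+e_j)=1+c_{ij}$ is $0$, $1$, or the next level $1+p_i$ of $t_i$. In the first case $t_i=t_j$, and $G_{ij}$ is a triangle. In the second case $0\le x_i\le1$ on $G_{ij}$. All its vertices then lie on the edges $x_i=0$ and $x_i=1$, so it is the unit square. In the third case, (2) shows that $G_{ij}$ is neither a triangle nor a parallelogram.

(b) The first equality follows from $t_j=t_k$. The second then follows from (a).

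(c) Pass to the frame adjacent along some $i\in I$. For $j\in J$, the function $t_j$ is unchanged and still involves only the coordinates in $J$. So the new matrix splits in the same way. By (2), the spans $V_I$ and $V_J$ of the two groups of edge vectors are unchanged. The same holds with $I$ and $J$ exchanged, and hence at every vertex. Every facet function is therefore constant along $V_I$ or along $V_J$, so $P$ is a product. ∎

**Lemma 4.** *Two adjacent frames have the same matrix, unless one of them has three indices that span a face affinely equivalent to $X$ and whose six entries $c_{ij}$ all equal $1$.*

*Proof.* Let the frames be at $v$ and $v'=v+e_1$, and mark the data at $v'$ with primes. Since $t_1'=x_1$, we have $c'_{1j}=c_{1j}$. Hence $c_{j1}$ and $c'_{j1}$ have the same sign. If they are positive, then by (2) both $1+c_{j1}$ and $1+c'_{j1}$ are the level of $x_j$ following $1$. So the first rows and the first columns always agree.

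It remains to compare $c_{23}$ with $c'_{23}$, and we may assume $n=3$.

*Case 1: $c_{12}=-1$ or $c_{13}=-1$.* By Lemma 3(b), in both frames the $(2,3)$ entry equals the $(1,3)$ entry or the $(2,1)$ entry, respectively. So $c_{23}=c'_{23}$.

*Case 2: $c_{12},c_{13},c_{23},c'_{23}\ge0$.* By (2), the slice $x_3=1$ contains the vertices
$$w=v+e_3,\qquad w'=v'+e_3',\qquad w+(1+c_{23})e_2,\qquad w'+(1+c'_{23})e_2',$$
and $w'-w=(1+c_{13})e_1\neq0$. The slice is thus a polygon with the edge $[w,w']$ on $x_2=0$. The two neighboring edges lie on $x_1=0$ and $t_1=0$, and they end at the other two listed vertices. Lemma 2(b), applied to $x_2$ on the slice, gives $c_{23}=c'_{23}$.

*Case 3: $c_{12},c_{13}\ge 0$, and exactly one of $c_{23},c'_{23}$ is $-1$.* By symmetry, assume $c_{23}=-1$ and $c:=c'_{23}\ge0$. Put $p=c_{12}=c_{13}$ and $a=c_{21}=c_{31}$. If $p=a=0$, then $t_2$ vanishes at both $v'+e_2'$ and $v'+e_3'$, which forces $c=-1$. So $p,a>0$.

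At the vertices $v$, $v+e_2$, $v+e_3$, the function $t_2'=1-x_2+at_1+cx_3$ takes the values
$$1+a,\qquad a+ap,\qquad 1+a+ap+c.$$
The last value exceeds the other two. By Lemma 2(b), a triangular face cannot have three levels, so $ap=1$. It follows that $t_2=1+a-at_1$.

Use the coordinates $y=(x_2,x_3,t_2)$. Then $y_3\le1+a$ defines a facet, and $y_3$ has the levels $0,1,1+a$. Among the vertices are
$$v=(0,0,1),\quad v'=(0,0,1+a),\quad v'+e_2'=(1,0,1+a),\quad v'+e'_3=(0,1,1+a).$$
By Case 1, the frames at $v+e_2$ and $v+e_3$ have the same matrix as the frame at $v$, with the roles of $y_1,y_2,y_3$ permuted. Hence these statements about facets, levels and vertices remain true under all permutations of the $y_i$.

The slice $y_2=1$ has an edge from $(0,1,0)$ to $(0,1,1+a)$. Its neighboring edges lie on $y_3=0$ and $y_3=1+a$. They end at $(1+a,1,0)$ and at $v'+e_3'+(1+c)e_2'=(1+c,1,1+a)$. So $c=a$ by Lemma 2(b), and $c'_{32}=c'_{31}=a$ by Lemma 3(a).

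The first paragraph of this proof establishes the lemma for polygons. Hence the facet $y_3=1+a$ has, starting at $v'$, the successive edge vectors
$$(1,0,0),\qquad(a,1,0),\qquad(a^2-1,a,0).$$
The last two meet at $(1+a,1,1+a)$. This vertex also lies on the facet $y_1=1+a$. Since $P$ is simple, one of these two edges lies in that facet. Therefore $a=1$, and all entries of the matrix at $v'$ equal $1$.

The third edge ends at $(2,2,2)$, whose neighbors must be the permutations of $(1,2,2)$. We have now found all sixteen vertices of $X$. Any further vertex lies in $\{0,1,2\}^3$. The center of the cube and the centers of its facets are midpoints of known vertices, and a further corner would make an edge midpoint non-extreme. So the face is $X$. ∎

### 4.3 The Exceptional Factor

**Lemma 5.** *Suppose $P$ is not a product, and some frame has $c_{ij}=1$ for all distinct $i,j\in\{1,2,3\}$. Then $n=3$.*

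*Proof.* Starting at $v$, the polygon $G_{13}$ has the successive edge vectors $e_1$, $e_1+e_3$, $e_3$. Along them $t_2$ takes the values $1,2,4,5$, so these are consecutive levels. The same levels occur for $t_1$ and $t_3$.

Suppose $n>3$. By Lemma 3(c), we may assume that $c_{i4}\ne0$ for some $i\le3$. We may then pass to a face and assume $n=4$.

Suppose first that some $c_{i4}$ is $-1$, say $c_{14}$. Lemma 3(b) gives $c_{24}=1$, and in the frame at $v+e_1$ it gives $c'_{34}=c'_{31}=1$. So $e_4'+e_3'=e_3+e_4$ is an edge vector at $v+e_1+e_3'$. This edge takes $t_2$ from $4$ to $6$ and crosses the level $5$, a contradiction.

Thus all $c_{i4}$ lie in $\{0,1\}$, say with $c_{14}=1$. The edge $e_4+e_1$ at $v+e_1$ takes $t_2$ from $2$ to $3+c_{24}$. So $c_{24}=1$, and likewise $c_{34}=1$. The edge $e_1+p_4e_4$ at $v+e_4$ takes $t_2$ from $2$ to $3+p_4$, so $p_4=1$.

All entries now equal $1$. The vector $(-1,1,1,1)$ spans the common kernel of the linear parts of $t_2,t_3,t_4$, so it is a circuit. The step along it from the vertex $(1,0,0,0)$ ends at $(0,1,1,1)$. This is the midpoint of the vertices $(0,2,1,0)$ and $(0,0,1,2)$, a contradiction. ∎

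### 4.4 The Symmetric Factors

Assume now that adjacent frames of $P$ always have the same matrix. The faces of $P$ inherit this property.

Fix a frame, and let $\rho_i$ be the affine reflection that replaces the coordinate $x_i$ by $t_i(x)$. The frame reached by moves $i_1,\dots,i_k$ has coordinate map $\rho_{i_k}\cdots\rho_{i_1}$, so its vertex is $\rho_{i_1}\cdots\rho_{i_k}(0)$. Hence the vertex set is the orbit of $0$ under $W=\langle\rho_1,\dots,\rho_n\rangle$. In particular, $W$ preserves $P$, and **the matrix determines $P$ up to affine equivalence**.

If a facet function $f$ has linear coefficients $(d_1,\dots,d_n)$, those of the facet function $f\circ\rho_i$ arise by the move
$$d_i\mapsto-d_i,\qquad d_j\mapsto d_j+c_{ij}d_i\quad(j\ne i).$$
Write $[i_1\dots i_k]$ for the vector obtained from the coefficients of $x_{i_1}$ by the moves $i_1,\dots,i_k$, in this order. Lemma 2(b) gives the **sign rule**: in any such vector, all positive entries are equal and all negative entries are equal.

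Group the indices into *blocks* according to the function $t_i$. The *diagram* has the blocks as nodes. It joins the blocks of $i$ and $j$ when $c_{ij}>0$, with *label* $q=p_ip_j$.

Let $\varphi=(\sqrt5-1)/2$. If $c_{12}>0$, then $[12]$ begins with $(q-1,-p_1)$. For $q<1$, the sign rule gives $p_1=1-q$, and symmetrically $p_2=1-q$. Thus
$$q<1\quad\Longrightarrow\quad p_1=p_2=\varphi\ \text{ and }\ q=\varphi^2.\tag{3}$$

**Lemma 6.** *For $n=3$, a connected diagram is one of the following: a single block; two blocks with label $1$ or $2$; a path with both labels $1$; a triangle with all $p_i=\varphi$.*

*Proof.* For the blocks $\{1\}$ and $\{2,3\}$, with $p=p_1$, we compute
$$[121]=(1-q,\ p(q-2),\ p(q-1)),\qquad[1213]=((q-1)^2,\ -p,\ p(1-q)).$$
The first vector excludes $q<1$. If $q>1$, the second forces $q=2$.

For the path $1-2-3$, let $q=p_1p_2$. Then $[12]=(q-1,-p_1,q)$, so $q\le1$. If $q<1$, then $[121]=(1-q,\,p_1(q-2),\,q)$ forces $q=1/2$, contradicting (3). The other label is treated symmetrically.

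For the triangle, let $q=p_1p_2$. Then $[12]=(q-1,-p_1,p_1+q)$, so $q\le1$. If $q=1$, then
$$[123]=\big(p_3(1+p_1),\ p_3(1+p_1)-p_1,\ -1-p_1\big).$$
The middle entry lies strictly between the other two, so it must vanish. Hence $p_3=p_1/(1+p_1)$, and symmetrically $p_3=p_2/(1+p_2)$. This gives $p_1=p_2=1$ and $p_1p_3=1/2$, contradicting (3). So all three labels are less than $1$, and (3) applies. ∎

**Lemma 7.** *For $n\ge4$, a connected diagram is a single block or consists of two blocks with label $1$.*

*Proof.* A counterexample contains four indices that also form one. With two blocks, take any four indices meeting both. With more blocks, take one index from each of three connected blocks, and add a fourth index that keeps the diagram connected. So let $n=4$.

By Lemma 6, a triangle consists of singleton blocks, and a node joined to one of its nodes is joined to all three. This leaves eight diagrams to exclude. Put $p=p_1$. Unless stated otherwise, all labels below equal $1$.

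Three diagrams violate the sign rule:

- For the blocks $\{1,2\}$ and $\{3,4\}$ with label $2$, we get $[1314]=(1,2,-p,-p)$.
- For the cycle $1-2-3-4-1$, we get $[124]=(1,-p,2,-p)$.
- For the complete graph with all $p_i=\varphi$, we get $[123]=(0,0,-1,1+\varphi)$ and then $[12341]=(-1,1+\varphi,\varphi,-1)$.

For the other five, note that $c_{ij}/p_i=c_{ji}/p_j$, and define
$$\Phi(x)=\sum_i\frac{x_i-x_i^2}{p_i}+\sum_{i<j}\frac{c_{ij}}{p_i}x_ix_j .$$
The terms involving $x_i$ sum to $x_it_i/p_i$, and $\rho_i$ exchanges $x_i$ with $t_i$. So $\Phi$ is $W$-invariant and vanishes at every vertex.

Each row of the following table lists the linear parts of three facet functions. They are independent and vanish on $g$, so $g$ is a circuit.

| Diagram | Linear parts | $g$ | $\Phi(g)$ |
|---|---|---|---|
| $1-2-3-4$ | $x_3$, $[1]=(-1,p,0,0)$, $[34]=(0,p,0,-p)$ | $(p,1,0,1)$ | $1$ |
| star with center $1$ | $x_1$, $[12]=(0,-p,p,p)$, $[213]=(0,0,-1,1)$ | $(0,1,\frac12,\frac12)$ | $p/2$ |
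| $\{2,3\}-1-4$ | $x_1$, $[12]=(0,-p,0,p)$, $[13]=(0,0,-p,p)$ | $(0,\frac12,\frac12,\frac12)$ | $p/2$ |
| $1-\{2,3\}-4$ | $x_1$, $[12]=(0,-p,0,1)$, $[13]=(0,0,-p,1)$ | $(0,1,1,p)$ | $1$ |
| $1-\{2,3,4\}$, label $2$ | $[12]=(1,-p,0,0)$, $[13]=(1,0,-p,0)$, $[14]=(1,0,0,-p)$ | $(p,1,1,1)$ | $1+p/2$ |

Since $g\ge0$, there is a circuit step from $0$ to some point $\alpha g$. We have $t_4(g)=0$ in the first row and $t_2(g)=0$ in the others, so $\alpha\le1$. The function $s\mapsto\Phi(sg)/s$ is affine. It is positive at $s=0$ because $g\ge0$, and at $s=1$ by the table. Hence $\Phi(\alpha g)>0$, so $\alpha g$ is not a vertex. This contradicts the VCW property. ∎

*Proof of Theorem 1.* Section 4.1 proves one direction. For the other, Lemma 1 lets us assume that $P$ is not a product. If two adjacent frames have different matrices, Lemmas 4 and 5 show that $P$ is affinely equivalent to $X$. Otherwise $P$ is determined by its matrix, and its diagram is connected by Lemma 3(c).

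If $n=2$, choose a Euclidean structure preserved by the finite group $W$. The $\rho_i$ and their conjugates then include the reflections in the perpendicular bisectors of all edges, so $P$ is isogonal. In the other dimensions, it suffices to realize each matrix allowed by Lemmas 6 and 7 by a listed polytope. A single block gives a simplex. Let $0<\theta<1$.

*Two blocks with label $1$.* Take (a) with $\tau=k+\theta$ and $1\le k\le n-1$. Consider a vertex with $k$ ones, $n-k$ zeros, and $y_{n+1}=\theta$. Its neighbors arise by exchanging $\theta$ with another entry. We have $t_i=y_{n+1}/\theta$ for the zeros and $t_j=(1-y_{n+1})/(1-\theta)$ for the ones. So the blocks have sizes $n-k$ and $k$, and $p_i=(1-\theta)/\theta=1/p_j$.

*Two blocks with label $2$.* Take (c) with $\tau=2+\theta$. The vertex $(1,1,\theta)$ has neighbors $(\theta,1,1)$, $(1,\theta,1)$, $(1,1,-\theta)$. Here $t_1=t_2=(1-y_3)/(1-\theta)$ and $t_3=(\tau-y_1-y_2+y_3)/(2\theta)$. So $p_1=2\theta/(1-\theta)$ and $p_3=(1-\theta)/\theta$.

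*The path.* Take (c) with $\tau=1+\theta$. The vertex $(1,\theta,0)$ lies on a square and two hexagons, so its diagram is the path. Its neighbors are $(1,0,\pm\theta)$ and $(\theta,1,0)$. For the middle node, $t_2=(1-y_2)/(1-\theta)$ and $p_2=\theta/(1-\theta)$.

In each of these three cases, the one free parameter takes every positive value as $\theta$ varies. Finally, all 2-faces of the dodecahedron are pentagons, so its diagram is the triangle. ∎

## 5 Proof of Theorem 2

By Lemma 1, it suffices to show that funnels are ECW and that every VCW polyhedron is the product of a polytope and a funnel.

**Lemma 8.** *Every funnel is ECW.*

*Proof.* Each facet function of a funnel is an arc variable or a facet function of $C$. Each point is the sum of a point with $z=0$ and a recession direction. So the vertices have $z=0$, and their flows are incidence vectors of paths. Let $g=(y^1,\dots,y^k,z)$ be a circuit that is feasible at a vertex $v$. Then $z\in C$.

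Suppose $z=0$. On the face $z=0$, all arc variables lie in $[0,1]$. Fixing those outside the support of $g$ at their values at $v$ therefore defines a face. Since $g$ is a circuit, this face is an edge with direction $g$.

Suppose $z\ne0$. Each $y^j$ is a signed flow of value $\ell_j(z)\ge0$. Its support contains no undirected cycle, since a circulation around such a cycle would contradict the minimality of $g$. So $y^j$ sends $\ell_j(z)$ units along a simple source-sink path of the underlying graph. In a series-parallel network every such path is directed, by induction on the construction (see [5]). Hence $g$ is a recession direction and gives no circuit step. ∎

Now let $P$ be an unbounded VCW polyhedron in slack form, with recession cone $R=L\cap\mathbb R^m_{\ge0}$. Let $h_i$ be the top level of $x_i$. Put $Z=\{i:h_i=0\}$, and let $E$ be its complement. Lemma 2(b) gives:
$$\text{if } v+\mathbb R_{\ge0}r\text{ is an edge and }r_i>0,\text{ then }v_i=h_i.\tag{4}$$
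Such an edge leaves some facet through $v$, so $r_Z\ne0$. The face $Q=\{x\in P:x_Z=0\}$ is therefore bounded. It contains all vertices, so $P=Q+R$.

We use Rockafellar's theorem [13]: every $g\in L$ is a sum of circuits whose nonzero entries have the same signs as the corresponding entries of $g$. If $g$ is feasible at a vertex, then so are these circuits. Those with a negative entry lead to another vertex, so they vanish on $Z$. Summing the others gives:
$$\text{if } g\text{ is feasible at a vertex, then some }r\in R\text{ has }r_Z=g_Z\text{ and }r\le\max(g,0).\tag{5}$$

**Lemma 9.** *$P$ is the product of a polytope and a polyhedron whose slack form has a strictly positive recession direction.*

*Proof.* Let $r^0\in R$ have maximal support $Y$. Then $Z\subseteq Y$. Let $d$ be a difference of two vertices, and let $\bar d$ agree with $d$ on $Y$ and vanish elsewhere. Each of $r^0\pm\epsilon d$ is feasible at one of the two vertices. For small $\epsilon>0$, (5) gives $r^\pm\in R$ with $r^\pm\le r^0\pm\epsilon\bar d$, with equality on $Z$.

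The vector $2r^0-r^+-r^-$ lies in $R$ and vanishes on $Z$. Since $Q$ is bounded, it is zero. Hence $\epsilon\bar d=r^+-r^0\in L$. As $L$ is spanned by $R$ and the vectors $d$, it is the direct sum of its parts supported on $Y$ and outside $Y$. So $P$ splits accordingly, and the factor outside $Y$ is bounded. ∎

We may now assume that $r^0\in R$ is strictly positive. Let $C=\{x_Z:x\in P\}$, a pointed cone. For $z\in C$, let $R(z)=\{r\in R:r_Z=z\}$. For a vertex $v$, let $T(v)=\{i\in E:v_i=h_i\}$.

Bounded edge directions vanish on $Z$, so the cone generated by the unbounded edges at $v$ projects onto $C$. By (4), its vectors vanish on $E\setminus T(v)$. A vector of $L$ that vanishes wherever $v$ does is zero, so the projection is injective on the span of this cone. Its inverse is a linear map $z\mapsto r_v(z)\in R(z)$.

For $r\in R(z)$, the vector $r-r_v(z)$ vanishes on $Z$ and is nonnegative wherever $v$ vanishes. It is thus a feasible direction of $Q$ at $v$. So a linear function maximized over $Q$ at $v$ is maximized over $R(z)$ at $r_v(z)$. Writing $\mu_i(z)=\max\{r_i:r\in R(z)\}$, we obtain
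$$R(z)=\operatorname{conv}\{r_v(z):v\text{ a vertex}\},\qquad r_v(z)_i=\begin{cases}\mu_i(z)&i\in T(v),\\0&i\in E\setminus T(v).\end{cases}\tag{6}$$
In particular, each $\mu_i$ is linear and nonnegative on $C$. If $[v,w]$ is an edge, then $r_w(z)-r_v(z)$ vanishes wherever both $v$ and $w$ do. Hence
$$r_w(z)-r_v(z)\in\mathbb R(w-v).\tag{7}$$

Put $z^0=r^0_Z$ and $r_v=r_v(z^0)$. All $\mu_i(z^0)$ are positive, so $T(v)$ is the support of $r_v$ in $E$. Now (5) and (6) give:
$$\text{if } g\text{ is feasible at a vertex and }g_Z=z^0,\text{ then }g>0\text{ on }T(b)\text{ for some vertex }b.\tag{8}$$

**Lemma 10.** *Every coordinate in $E$ has exactly two levels.*

*Proof.* Let $J\subseteq E$ be the set of coordinates with two levels, and suppose $i\in E\setminus J$. Choose an edge $[v,w]$ with $v_i=0<w_i$. By Lemma 2(b), $w_i<h_i$. So $r_v$ and $r_w$ both vanish at $i$, and (7) gives $r_v=r_w$. Hence $T(v)=T(w)$, and $d=v-w$ vanishes on $J$.

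Take a vertex $a$ with $i\in T(a)$. Apply (8) to $r_a+Md$, which is feasible at $w$, with $M$ large. This gives a vertex $b$ with $i\notin T(b)$ and $T(b)\cap J\subseteq T(a)$. Both $a$ and $b$ lie in the face of $Q$ on which the coordinates in $J\setminus T(a)$ vanish.

Follow an edge path from $a$ to $b$ in this face. Since $r_a\ne r_b$, there is a first edge $[u,u']$ with $r_u\ne r_{u'}$. Choose $j$ with $u_j=0<u'_j$. Then $j\notin T(u)=T(a)$, and (7) shows that $j\in T(u')$. The edge thus takes $x_j$ from $0$ to $h_j$, so $j\in J$ by Lemma 2(b). But then $x_j$ vanishes on the face, a contradiction. ∎

We also need Gurvich's theorem, in the following form [10]. Let $\mathcal T$ be a nonempty family of nonempty, pairwise incomparable subsets of a finite set. Suppose every minimal set meeting all members of $\mathcal T$ meets each member in exactly one element. Then $\bigvee_{T\in\mathcal T}\bigwedge_{i\in T}\xi_i$ has an AND/OR formula in which each variable occurs once. Equivalently, $\mathcal T$ is the family of source-sink paths of a series-parallel network.

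*Proof of Theorem 2.* It remains to show that $P$ is a funnel. By Lemma 10, we may scale the coordinates so that all vertices are 0/1-vectors. Then (6) reads $r_v(z)_i=\mu_i(z)v_i$ for $i\in E$.

Partition $E$ into classes $E_1,\dots,E_k$ according to the function $\mu_i$, and let $\ell_j$ be the function belonging to $E_j$. By (7), each edge direction of $Q$ is supported in one class. So $\operatorname{aff}Q$ splits along the classes, and hence $Q=Q_1\times\dots\times Q_k$. By (6) and $P=Q+R$,
$$P=\{(y^1,\dots,y^k,z):z\in C,\ y^j\in(1+\ell_j(z))Q_j\}.\tag{9}$$

We check Gurvich's condition for the supports of the vertices of $Q_j$, which are nonempty and pairwise incomparable. Let $B\subseteq E_j$ be a minimal set meeting all of them, and suppose $B\cap T(v)$ contains distinct elements $i,i'$. By minimality, there are vertices $a,a'$ with $B\cap T(a)=\{i\}$ and $B\cap T(a')=\{i'\}$. The vector $r_a+r_{a'}-r_v$ is feasible at $v$, equals $z^0$ on $Z$, and is nonpositive on $B$. This contradicts (8).

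So $Q_j$ is the polytope of unit flows in a series-parallel network, and (9) is a funnel. ∎

*Proof of Corollary 1.* In a simple ECW polytope, no $c_{ij}$ is positive. Otherwise, by (2), the circuit $e_i$ would be feasible at $v+e_j$ without being an edge direction there. By Lemma 3, such a polytope is a product of simplices.

At a vertex $v$ of a funnel (9), the substitution $y^j\mapsto y^j-\ell_j(z)v^j$ identifies the cone of feasible directions with the product of $C$ and the corresponding cones of the $Q_j$. If the funnel is simple, then $C$ is simplicial, and each $Q_j$ is simple and ECW, hence a product of simplices.

An affine isomorphism $y\mapsto My+b$ on $Q_j$ extends to (9) by $y^j\mapsto My^j+(1+\ell_j(z))b$. So every simple funnel has the form (1). Conversely, (1) is the funnel of networks consisting of parallel arcs, and bounded simplex factors correspond to $\ell_j=0$. Theorems 1 and 2 complete the proof. ∎

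## 6 Proofs of Theorem 3 and Proposition 1

The main point of Theorem 3 is that the levels of an ECW polytope are equally spaced.

*Proof of Theorem 3.* Work in slack form. Suppose the stated scaling exists, and let $g$ be a circuit that is feasible at a vertex $v$. Take the cell with $k_i=v_i$ if $g_i\ge0$, and $k_i=v_i-1$ otherwise. Fixing $x_i=v_i$ outside the support of $g$ defines an edge of this cell that leaves $v$ in direction $g$. It is an edge of $P$, so $P$ is ECW.

Conversely, let $P$ be ECW. Call a subpolytope *good* if its vertices and edges are vertices and edges of $P$. We claim that imposing constraints $x_i\le h$ or $x_i\ge h$, where each $h$ is a level of the corresponding $x_i$, always gives a good polytope.

Add the constraints one at a time. By Lemma 2(b), the new hyperplane crosses no edge of the current good polytope, so it creates no new vertex. Each edge of the result lies on a line obtained by fixing coordinates, so it joins two vertices of $P$ in a circuit direction. It is therefore a circuit step, and hence an edge of $P$. This proves the claim.

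Let $h<h'<h''$ be consecutive levels of $x_i$, and take vertices $u,w$ with $u_i=h$ and $w_i=h''$. The polytope
$$D=\{x\in A: x_j\text{ lies between }u_j\text{ and }w_j\text{ for all }j\}$$
is good, and it is invariant under $x\mapsto u+w-x$. By Lemma 2(b), an edge path from $u$ to $w$ in $D$ has a vertex on level $h'$. The image of this vertex is a vertex on level $h+h''-h'$. That level lies strictly between $h$ and $h''$, so it equals $h'$.

We can therefore scale each coordinate so that its levels are $0,1,\dots,h_i$. By the claim, every nonempty cell is then good. Its vertices are integral, and its facet functions are among $x_i-k_i$ and $k_i+1-x_i$. So it is 2-level.

Finally, every integer point of $P$ is a vertex of a cell and hence of $P$. Two distinct vertices therefore cannot have an integral midpoint. They lie in different classes modulo $2$ of the affine lattice $A\cap\mathbb Z^m$, which has rank $\dim P$. This gives the bound $2^{\dim P}$. ∎

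*Proof of Proposition 1.* The linear part of a facet function keeps one sign on the feasible directions at $v$ exactly when $v$ minimizes or maximizes that function. This holds for all vertices and facet functions exactly when $P$ is 2-level.

Now consider the 5-dimensional polytope
$$P=\{y\in[0,1]^6:\ y_1+\dots+y_6=3,\ \ y_1+y_2+y_3\le2\}.$$
Its constraint matrix is an interval matrix, so its vertices are its 0/1-points. The last inequality defines a facet, since it is the only tight inequality at $(\frac23,\frac23,\frac23,\frac13,\frac13,\frac13)$. Its left side takes the values $0,1,2$ at vertices, so $P$ is not 2-level.

Let $g$ be a circuit. Suppose it has nonzero entries at two indices $i,j$ of the same triple, $\{1,2,3\}$ or $\{4,5,6\}$. Then every constraint that is constant along $g$ is constant along $\varepsilon_i-\varepsilon_j$, so $g$ is a multiple of this vector. Otherwise $g$ has one nonzero entry in each triple, and again it is a multiple of some $\varepsilon_i-\varepsilon_j$.

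A step from a vertex along $g$ thus keeps four coordinates fixed at $0$ or $1$. These equations define an edge, so $P$ is ECW. ∎

## References

1. A. Aveni. Simple uniform polytopes in every dimension. arXiv:2612.21008, 2026.
2. S. Borgwardt, E. Finhold, and R. Hemmecke. On the circuit diameter of dual transportation polyhedra. *SIAM J. Discrete Math.* 29, 2015.
3. S. Borgwardt, W. Grewe, S. Kafer, J. Lee, and L. Sanità. On the hardness of short and sign-compatible circuit walks. arXiv:2402.01066, 2024.
4. S. Borgwardt and C. Viss. Circuit walks in integral polyhedra. arXiv:1712.01933, 2017.
5. R. J. Duffin. Topology of series-parallel networks. *J. Math. Anal. Appl.* 10, 1965.
6. R. M. Erdahl and S. S. Ryshkov. On lattice dicing. *European J. Combin.* 15, 1994.
7. R. J. Gardner and P. McMullen. On Hammer's X-ray problem. *J. London Math. Soc.* 21, 1980.
8. J. Gouveia, P. A. Parrilo, and R. R. Thomas. Theta bodies for polynomial ideals. *SIAM J. Optim.* 20, 2010.
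9. V. Kaibel and M. Wolff. Simple 0/1-polytopes. *European J. Combin.* 21, 2000.
10. M. Karchmer, N. Linial, I. Newman, M. Saks, and A. Wigderson. Combinatorial characterization of read-once formulae. *Discrete Math.* 114:275–282, 1993.
11. S. Manecke and R. Sanyal. Inscribable fans I: inscribed cones, virtual polytopes, and routed particle trajectories. arXiv:2012.07724, 2020.
12. S. Mozes. Reflection processes on graphs and Weyl groups. *J. Combin. Theory Ser. A* 53, 1990.
13. R. T. Rockafellar. The elementary vectors of a subspace of $\mathbb R^N$. In *Combinatorial Mathematics and its Applications*, University of North Carolina Press, 1969.
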